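# The Optimal Approximation Factor in Kohlberg's Location Model with at Least Four Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In Kohlberg's variant of Hotelling's model, firms choose locations on a line and uniformly distributed clients weigh distance against congestion. Pure subgame perfect equilibria often fail to exist. Feldotto, Lenzner, Molitor and Skopalik obtained approximate equilibria with factor about 1.08 for four to ten facilities and, assuming a conjecture, for every larger even number.

We determine the smallest factor that is achievable for all numbers $n\ge4$ of facilities and all weights of congestion. It is an explicitly defined constant $\rho^*\approx1.0284$, and the worst case has four facilities. For $n\ge5$ we achieve the factor $1.02$, and we show that for no such $n$ does the factor $61/60$ suffice for all weights. For congestion weights between $0.53$ and $0.6$, our placements are asymptotically optimal as $n$ grows. We also prove the conjecture for even $n$.

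## 1 Introduction

A firm that opens a store has to anticipate both its competitors and its customers. In the classical model of Hotelling [6], clients are spread evenly over a line and visit the closest facility. Eaton & Lipsey [3] showed that this game has pure equilibria whenever there are at least four firms.

Real clients also dislike queues. Kohlberg [7] therefore let them minimize a combination of distance and congestion. If congestion has weight $\alpha$, then $\alpha=0$ is Hotelling's model and $\alpha=1$ is load balancing. Between these extremes, exact equilibria are scarce [7, 11]. This suggests looking for placements in which no firm can multiply its number of clients by more than a factor $\rho$ by relocating.

In this paper we ask how small $\rho$ can be. To answer this, we must control all relocations in a well-chosen placement, and we must also find a profitable relocation in every other placement.

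### 1.1 Related Work

Peters, Schröder & Vermeulen [11] analyze the client subgame of Kohlberg's model and the exact equilibria for up to six facilities. With four or six facilities, these exist only if congestion has a large weight.

Closest to our work is the paper of Feldotto, Lenzner, Molitor & Skopalik [4]. They study the placement $s_{\rm pair}$ of Eaton & Lipsey, which consists of evenly spaced co-located pairs. They obtain $\rho\le1.0866$ for $4\le n\le10$. For larger even $n$ they obtain $\rho\approx1.08$ under their Conjecture 2, which says that the most profitable move takes a member of an outermost pair inward to its new interval border. Larger odd $n$ are treated by simulation. Their only lower bound over all placements concerns $n=3$ and $\alpha=0$. We are not aware of a later improvement of these factors.

Subsequent work on two-stage facility location considers graphs with bounded shopping ranges [8, 9, 10]. Other papers treat general client distributions without congestion [2, 5], or clients who are attracted by clusters of facilities [1].

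We build on several ideas from this literature. The indifference equations and the moves to one's own interval border come from [11] and [4]. Our slope recursion is a form of the continued fraction elimination in [4]. Our main placement deforms one of the equilibria for $\alpha=0$ in [3].

### 1.2 Our Contribution

Let $\rho_n(\alpha)$ be the best approximation factor over all placements of $n$ facilities. We prove the following, without relying on any conjecture.

1. The maximum of $\rho_n(\alpha)$ over all $n\ge4$ and $\alpha\in[0,1]$ is an explicitly defined constant $\rho^*$ with $1.02839<\rho^*<1.02843$ (Theorem 4).
2. For every $n\ge5$, even or odd, $61/60<\sup_\alpha\rho_n(\alpha)\le51/50$ (Theorems 2 and 3).
3. For $0.53\le\alpha\le0.6$ we determine $\lim_{n\to\infty}\rho_n(\alpha)$. For example, the limit at $\alpha=0.6$ is $60/59$ (Corollary 1).
4. Conjecture 2 of [4] holds for all even $n\ge4$ (Theorem 1).

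Our main placement has one co-located pair near each end, shifted slightly inward, and equally spaced single facilities in between. Thus, unlike $s_{\rm pair}$, it shows minimum differentiation only at the ends of the market. For $0<\alpha<1$ its social cost is at most $n/(n-2)$ times the optimum (Theorem 5).

## 2 Model and Preliminaries

Clients are distributed with unit density on $[0,T]$. Scaling does not change the game, so we choose $T$ as convenient. A *placement* is a vector $s$ of locations $s_1\le\dots\le s_n$ in $[0,T]$. The utility of facility $i$ is its *load* $\ell_i$, the measure of its clients. A client at $z$ who uses $i$ pays $(1-\alpha)|z-s_i|+\alpha\ell_i$.

For $\alpha=0$ and $n\ge4$ exact equilibria exist [3], and for $\alpha=1$ every placement is an exact equilibrium. **From now on let $0<\alpha<1$ and $a=\alpha/(1-\alpha)$.** We rescale the cost to $|z-s_i|+a\ell_i$, and we write $x^+=\max\{x,0\}$.

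**Client Behavior in the Subgame.** We use the following facts from [11], see also [4]. Every placement has a client equilibrium, in which each client uses a cheapest facility, and the equilibrium loads are unique. The equilibrium can be chosen so that facility $j$ serves an interval $[\beta_{j-1},\beta_j]$, where $\beta_0=0$, $\beta_n=T$ and
$$a\ell_j+|\beta_j-s_j|=a\ell_{j+1}+|\beta_j-s_{j+1}|\qquad(1\le j<n).\tag{1}$$
All loads are positive, since an empty facility would attract the clients next to it.

**Approximate Pure Subgame Perfect Equilibrium.** A placement is a *$\rho$-SPE* if no facility $i$ can relocate and get a load above $\rho\ell_i$ in the new client equilibrium. Let $\rho(s)$ be the least such $\rho$, so that $\rho_n(\alpha)=\inf_s\rho(s)$.

## 3 Analytical Results

We start by describing how the facilities on one side of a moving facility react. A *left chain* is a list $t_1\le\dots\le t_m$ of facilities that serve $[0,x]$ according to (1). We allow all real $x$, and hence formally also negative loads. Let $P(x)$ be $a$ times the load of the last facility. Define
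$$S(k)=\frac{a(2+k)}{a+2+k},\qquad S_0(k)=\frac{ak}{a+k}.$$

**Lemma 1.** *For every $x$ the equations of a chain have a unique solution. Its borders are nondecreasing and 1-Lipschitz in $x$. The function $P$ is continuous, increasing and piecewise linear. Its slope is obtained from $a$ by applying, for $j=1,\dots,m-1$ in turn, the map $S$ if $t_j<\beta_j<t_{j+1}$ and the map $S_0$ otherwise.*

*Proof.* For $m=1$ we have $P(x)=ax$. Now append a facility $t_{m+1}$, and let $z=\beta_m$. The new function takes the value $\tilde P=P(z)+|z-t_m|-|z-t_{m+1}|$ at the point $x=z+\tilde P/a$. If $P$ has slope $k$, then as a function of $z$ the value $\tilde P$ has slope $k'=k+2$ in the first case and $k'=k$ in the second. The point $x$ has slope $1+k'/a>1$. All claims follow by induction. ∎

In particular, every solution of (1) gives the equilibrium loads. *Right chains* serve $[y,T]$ and are symmetric to left chains. Their function $Q(y)$ is decreasing.

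We use two sequences:
$$k_1=a,\quad k_{m+1}=S(k_m),\qquad\qquad\kappa_2=a/2,\quad\kappa_{m+1}=S(\kappa_m).$$
Since $S_0\le S$ and $S$ is increasing, a chain of $m$ facilities has absolute slope at most $k_m$. If its two outermost facilities are co-located, the bound is $\kappa_m$. Both sequences converge monotonically to the fixed point $\lambda=\sqrt{1+2a}-1$ of $S$. The first one decreases. We have $a=\lambda+\lambda^2/2$, and $a/2\le\lambda$ holds exactly for $a\le4$.

Throughout, a moving facility goes to $p$, serves $[x,y]$ and has load $U=y-x$. Its *rank* is its index in the new order, where ties may be broken freely. The symbols $s_j,\ell_j,\beta_j$ refer to the placement before the move. Let $t\le p\le t'$ be the new neighbors, and let $P$ and $Q$ belong to the chains on the two sides. Put
$$H(x)=P(x)+|x-t|+x,\qquad\bar H(y)=Q(y)+|y-t'|-y.$$
Then $H$ increases and $\bar H$ decreases, both with absolute slope at most $2+a$. Whenever the respective neighbor exists, (1) gives
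$$aU+p\le H(x),\qquad aU-p\le\bar H(y),\tag{2}$$
$$aU\le P(x)+(x-t)^+,\qquad aU\le Q(y)+(t'-y)^+.\tag{3}$$
These inequalities hold for every facility in every solution of (1).

**Lemma 2.** *Let $0\le k\le k'$ and $\ell,\beta,r,c\in\mathbb R$. Write $U=\ell+u$ and $y=\beta+\delta$. Suppose that*
$$aU+|y-p|\le a\ell+r-(1+k)\delta,\qquad aU+p\le a\ell+\beta-r+c+(2+k')(\delta-u).$$
*Then*
$$u\le\frac{(k'-k)r+(1+k)c}{(1+k)(2+k')+a(2+k+k')}.$$

*Proof.* The first inequality gives $(1+k)\delta\le r-au$. The sum of both gives $(2a+2+k')u\le(k'-k)\delta+c$. Now eliminate $\delta$. ∎

For $k'=a$ the denominator is $D(k)=(1+a)(2+a+2k)$.

Next we treat moves past other facilities. Append a facility $\tilde t$ to a left chain, and let $\tilde P$ be the new function. Then
$$H(x-W)\le aW+\tilde t\quad\Longrightarrow\quad\tilde P(x)\le aW.\tag{4}$$
Indeed, a load $W'>W$ would give $aW'+\tilde t\le H(x-W')\le H(x-W)$ by (2).

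**Lemma 3.** *Let $2\le i\le j$. Assume $\ell_i\le\dots\le\ell_j$ and $\beta_{g-1}\le s_g$ for $i\le g\le j$. Let $P_j,H_j$ belong to the chain of the facilities $\{1,\dots,j\}\setminus\{i\}$. Then $H_j(\beta_{j-1})\le a\ell_j+s_j$. If $j>i$, then also $P_j(\beta_{j-1})\le a\ell_j$.*

*Proof.* For $j=i$, equality holds by (1). Inductively,
$$H_j(\beta_j-\ell_{j+1})\le H_j(\beta_{j-1})\le a\ell_{j+1}+s_{j+1}.$$
So (4) gives $P_{j+1}(\beta_j)\le a\ell_{j+1}$, and $H_{j+1}(\beta_j)=P_{j+1}(\beta_j)+s_{j+1}$. ∎

### 3.1 Co-locating Facilities

Our first application settles the even case of the conjecture in [4]. For even $n$ and $T=n$, the placement $s_{\rm pair}$ has $s_{2j-1}=s_{2j}=2j-1$, and all loads are 1. Let $\pi_1=a/2$ and $\pi_{m+1}=S_0(S(\pi_m))$. This sequence decreases to $\sqrt{1+a}-1$.

**Theorem 1.** *For even $n\ge4$ and $k=\pi_{n/2-1}$,*
$$\rho(s_{\rm pair})=1+\frac{a-k}{D(k)}<1.08.$$
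*Facility 2 attains this factor by moving to its new right border.*

*Proof.* Consider a move with $U=1+u>1$. By symmetry, a facility with even index $i$ moves right, and we can give it an even rank $j\ge i$. Inequality (3), together with Lemma 3 if $j>i$, forces $x>\beta_{j-1}$. Hence $j<n$ and $\delta=y-\beta_j>0$. Since $Q(y)\le a$, (3) also gives $\delta<1$.

Borders between different pairs of the right chain therefore stay between these pairs, and $Q$ has slope $-\pi$ with $\pi=\pi_{(n-j)/2}\ge k$. By (1), (2) and Lemma 3, Lemma 2 applies with $\ell=r=1$, $c=0$ and $k'=a$. It gives $u\le(a-k)/D(k)$. For $i=j=2$, this value of $u$, together with $\delta=2u+1/(1+a)$ and $p=y$, solves (1).

Finally, let $z=\sqrt{1+a}-1\le k$. Then $u\le z/(2+6z+5z^2+z^3)$. This is below $0.08$, because $2-6.5z+5z^2+z^3\ge2-6.75z+6z^2>0$. ∎

### 3.2 Two Shifted Pairs

For $n\ge4$ and $0\le f\le1/2$, let $b=2(1+a-f)/(1+2a)$ and $T=4+(n-4)b$. Define the placement $s(f)$ by
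$$s_1=s_2=1+f,\qquad s_j=2+(j-\tfrac52)b\quad(3\le j\le n-2),\qquad s_{n-1}=s_n=T-1-f.$$
Since $ab+b/2=a+1-f$, the loads are $1,1,b,\dots,b,1,1$. With $w=1-b/2$ we have
$$0\le(1+a)(b-1)\le1-2f,\qquad a(b-1)=w-f,\qquad f\le w=\frac{a+f}{1+2a}\le\frac12.\tag{5}$$

For $0\le k\le a$, let $M(k)=1+a+S(k)$ and
$$E(k)=\frac{a-k}{D(k)+(2+a+k)M(k)}=\frac{a-k}{4+8a+2a^2+(3+4a)k}.$$
This function decreases in $k$, and
$$E(a/2)=\frac1{19+8a+8/a},\qquad E(\lambda)=\frac1{8/\lambda^2+22/\lambda+20+8\lambda+\lambda^2}.\tag{6}$$
Finally, let $k^-\le k^+$ be the numbers $a/2$ and $\lambda$ in increasing order, and put
$$\gamma=\frac{k^+-k^-}{2\,[(1+k^-)(2+k^+)+a(2+k^-+k^+)]}.$$

**Lemma 4.** *Let $k=\kappa_{n-2}$ if $a\le4$, and $k=\lambda$ otherwise. Then*
$$\rho(s(f))-1\le\max\Big\{\frac f{M(k)},\ \frac{a-k-(2+a+k)f}{D(k)},\ \frac{(a-k-2)(1-f)}{a(1+a+2k)},\ \gamma\Big\}.$$
*For $n=4$ the term $\gamma$ can be omitted.*

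*Proof.* Consider a move of facility $i$ to rank $j$ with $U>\ell_i\ge1$. By symmetry and the freedom in breaking ties, we may assume that either $i=j=1$, or $2\le i\le n-2$ and $j\in\{i,\dots,n-2\}\cup\{n\}$.

We first show that for $2\le j\le n-2$ and $\delta=y-\beta_j\ge0$,
$$aU+|y-p|=a+1-f-(1+\kappa_{n-j})\delta.\tag{7}$$
On $[\beta_j,s_{j+1}]$ the function $Q$ has slope $-\kappa_{n-j}$. This is clear for $j=n-2$. For smaller $j$, the borders $\beta_{j+1},\dots,\beta_{n-2}$ move right by at most $b/2\le1-f$, so they stay between their facilities.

Moreover, $Q(s_{j+1})\le a$. Again this is clear for $j=n-2$. Otherwise $\kappa_{n-j}\ge S(0)$ and (5) give $Q(s_{j+1})\le ab(a+1)/(a+2)\le a$. Thus (3) forces $y<s_{j+1}$, and (7) follows from (1).

*Case 1: $i=j=1$.* The right chain has slope $-\kappa_{n-1}$ on $[1,1+f]$, and $\kappa_{n-1}\ge S(k)$. By (3), $aU\le Q(U)+(1+f-U)^+$. The right side decreases in $U$, so $U\le1+f/M(k)$.

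*Case 2: $j=n$.* Write $U=1+u$, and let both members of the right pair have load $1-v$. By (3),
$$a(u+v)\le(f-u)^+.$$
Let $\Delta=\ell_{n-2}-1$, so that $(1+a)\Delta\le1-2f$. The clients of the right pair now start at $\beta_{n-3}+\Delta+2v-u$. Also $s_{n-1}-s_{n-2}\ge1+\Delta+a\Delta$. Inequality (2) for facility $n-1$ and Lemma 3 give
$$1+\Delta\le av+(2+a)(\Delta+2v-u)^+.$$
This excludes $v\le0$. Hence $v>0$ and $(1+a)u+av\le f$. If $v<u$, we would get $2f\le1-(1+a)\Delta<(2+2a)u\le2f$. So $v\ge u$, and $u\le f/(1+2a)\le f/M(k)$.

*Case 3: $3\le i\le j\le n-2$.* We may assume $x>\beta_{j-1}$. For $j>i$ this follows from Lemma 3 and (3). For $j=i$, having both $x\le\beta_{i-1}$ and $y\ge\beta_i$ would give $U\le b$ by adding the inequalities (2), so it holds up to reflection.

The left chain starts with a pair, so its slope is at most $k^+$. By (7) and Lemma 3, Lemma 2 applies with $\ell=b$, $r=b/2$, $c=0$ and slopes $k^-,k^+$. It gives $U\le(1+\gamma)b$.

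*Case 4: $i=2$ and $j\le n-2$.* Write $U=1+u$ and $v=x-\beta_j+1=\delta-u$. If $j=2$, then (3) gives $v>0$, and (2) reads
$$aU+p\le a+\beta_j-(1-f)+av+2(v-f)^+.\tag{8}$$
Apply Lemma 2 with $\ell=1$ and $r=1-f$. If $v\ge f$, take $k'=a$ and $c=-2f$, which yields the second term of the maximum. If $v<f$, take $k'=\max\{a-2,k\}$ and $c=0$, which yields the third term or $u\le0$.

Now let $j\ge3$. Put $v_0=2w/(a+2)$ and $x_j=\beta_j-1+v_0$. Since $s_j=\beta_j-1+w$, we have $x_j\le s_j$. Induction with (4) shows $P_j(x_j)\le a$, because (5) gives
$$H_2(x_3-1)\le a+1+f+(a+2)(b-1+v_0)=a+s_3,$$
$$H_j(x_{j+1}-1)\le a+s_j+(a+2)(b-1)\le a+s_{j+1}\qquad(3\le j<n-2).$$
So (3) gives $v>v_0$, and (2) gives
$$aU+p\le a+\beta_j-1+w+a(v-v_0)+2(v-w)^+.\tag{9}$$
If $a>4$, then $av_0\ge w\ge f$, so (9) implies (8). Since $\kappa_{n-j}\ge k$, the bounds for $j=2$ apply.

If $a\le4$, add (7) to (9) and use $\kappa_{n-j}\ge a/2$ and $\delta\ge v$. This gives
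$$2au\le w-av_0+(a/2-2)v+2(v-w)^+.$$
For $v\le w$ the right side is at most $w-(a/2+2)v_0<0$. For $v>w$ we use $v\le2/(a+2)$, which follows from (7). The right side is then at most $(a-(3a+2)w)/(a+2)<0$. So such a move is never profitable. ∎

We now choose the shift. With $k$ as in Lemma 4, let $s_{\rm shift}=s(f)$, where
$$f=M(k)E(k)\quad\text{if }a\le4,\qquad f=\min\{M(\lambda)/50,\ 1/2\}\quad\text{if }a>4.$$
In the first case $f\le(1+2a)E(a/2)$. In both cases, therefore, $f\le\min\{1/2,a/8\}$.

**Theorem 2.** *The placement $s_{\rm shift}$ is a $\frac{51}{50}$-SPE if $n\ge5$, and also if $n=4$ and $a>4$. For $a\le4$ it satisfies*
$$\rho(s_{\rm shift})\le1+\max\{E(\kappa_{n-2}),\gamma\}\quad(n\ge5),\qquad\rho(s_{\rm shift})\le1+E(a/2)\le\tfrac{36}{35}\quad(n=4).$$

*Proof.* Let $a\le4$. The first two terms in Lemma 4 equal $E(k)$, and the third is nonpositive. This proves the displayed bounds. For $n\ge5$,
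$$E(k)\le E(\kappa_3)=\frac{2a^2}{16+56a+51a^2+10a^3}\le\frac1{50},$$
because $10a^3-49a^2+56a+16=(a-2.5)^2(10a+1)+9.75-1.5a>0$. Also
$$\gamma=\frac{\lambda(2-\lambda)}{16+32\lambda+28\lambda^2+10\lambda^3+\lambda^4}\le\frac1{50},\tag{10}$$
because $16-68\lambda+78\lambda^2>0$.

Let $a>4$, so that $\lambda>2$ and $M(\lambda)=1+2\lambda+\lambda^2/2$. The first term is at most $1/50$. By (6), $E(\lambda)\le1/50$ and $M(\lambda)E(\lambda)<1/2$. Hence $f\ge M(\lambda)E(\lambda)$, and the second term is at most $E(\lambda)$.

The third term is $(1-f)\varphi$ with $\varphi=2(\lambda-2)/(\lambda^3+6\lambda^2+2\lambda)$. It is at most $1/50$ in both of the following ranges.

- If $\lambda\le3$, then $f\ge7/50$ and $\varphi\le1/43$. Indeed, $\lambda^3+6\lambda^2-84\lambda+172$ decreases on $[2,3]$ to the value 1.
- If $\lambda\ge3$, then $f\ge1/5$ and $\varphi\le1/40$. Indeed, $\lambda^3+6\lambda^2-78\lambda+160=(\lambda-3.5)^2(\lambda+13)+0.75(\lambda+1)$.

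Finally,
$$\gamma=\frac{\lambda(\lambda-2)}{16+36\lambda+26\lambda^2+10\lambda^3+\lambda^4}\le\frac{\lambda-2}{10\lambda^2}\le\frac1{80}.\qquad∎$$

### 3.3 Arbitrary Placements

For lower bounds we cannot assume that facilities lie inside their own intervals. The next lemma needs no such assumption.

**Lemma 5.** *Let $t_1\le t_2\le\dots$ be the locations of the competitors of facility $i$, and let $U>0$.*

*(a) If $aU\le Q(U)+(t_1-U)^+$ for the right chain $t_1,t_2,\dots$, then $i$ can get load at least $U$.*

*(b) Let $y=2U+t_1/(1+a)$. If $y\ge t_1$ and $aU\le Q(y)+(t_2-y)^+$ for the right chain $t_2,t_3,\dots$, then $i$ can get load at least $U$.*

*(c) If $\beta_{i-1}-s_i=\tau>0$, then $i$ can increase its load by at least $\tau/(1+2a)$.*

*Proof.* We use that $|z-t|-|z-t'|$ is nondecreasing in $z$ whenever $t\le t'$.

(a) Move to $p=\min\{U,t_1\}$. If the resulting load were $U'<U$, then (1) would give
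$$aU'=Q(U')+|U'-t_1|-|U'-p|\ge Q(U)+(t_1-U)^+\ge aU.$$

(b) Move to $p=\min\{y,t_2\}$, and put $x=y-U$. Suppose the resulting interval $[x',y']$ has length $U'<U$. As in (a), $y'<y$ is impossible. So $x'>x$, and
$$aU'\ge ax+|x-t_1|-|x-p|.$$
If $p\le x$, the right side is at least $ax\ge aU$. Otherwise it is at least $ax+x-t_1-U=aU$. Both are contradictions.

(c) Let $u_0=\tau/(1+2a)$, and move to $p=\beta_{i-1}-u_0$. Suppose the gain is less than $u_0$. The old equilibrium cost $C(z)$ is 1-Lipschitz, so $C(z)\ge a\ell_i+z-s_i$ on $[p,\beta_i]$. On this interval, facility $i$ now costs less than $C(z)-au_0$.

Let $J$ be the set of competitors whose load dropped. Every former client of $J\cup\{i\}$ now has an option cheaper than $C(z)$, while all remaining facilities cost at least $C(z)$. So the total load of $J\cup\{i\}$ did not drop, and each competitor lost less than $u_0$. Hence every competitor costs more than $C(z)-au_0$, and all of $[p,\beta_i]$ uses $i$. This is a contradiction. ∎

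For the next lemma we assume
$$a\le1\text{ and }0<\varepsilon\le E(a/2),\qquad\text{or}\qquad1\le a\le\tfrac32\text{ and }0<\varepsilon\le\tfrac1{59}.\tag{11}$$
With $\mu=(1+2a)\varepsilon$ this implies
$$\begin{gathered}\mu\le\tfrac3{35},\qquad(2+3a)\mu<\tfrac12,\qquad(1+4a+4\mu)\mu<\tfrac12,\\(4+10a+\tfrac1a)\varepsilon<\tfrac12,\qquad(3+5a+\tfrac1a)\varepsilon\le\tfrac9{35}.\end{gathered}\tag{12}$$
For $a\le1$, the last two reduce to $12a^2<11a+6$ and $103a^2\le66a+37$. All other cases follow by bounding each term by its largest value.

We scale a placement so that $\ell_2=1$, and describe its left end by
$$h=\ell_1-1,\qquad e=\beta_1-s_1,\qquad d=s_2-\beta_1.$$
Then $d+e\ge0$, and (1) gives $ah=|d|-|e|$. We also write $N=1+a+k_3$.

**Lemma 6.** *Assume (11), $n\ge4$ and $\rho(s)<1+\varepsilon$. Let $Q$ belong to the chain $s_3,\dots,s_n$. If $0\le k\le k_2$ and $Q(\beta_2+\delta)\ge a\ell_3-k\delta$ for all $\delta\ge0$, then $\varepsilon>E(k)$.*

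*Proof.* Put $r=1-d$, $f=(-e)^+$ and $\tau=(\beta_2-s_3)^+$. Lemma 5(c) gives $d>-\mu$. If $\tau>0$, then $a\ell_3=a+r-\tau$, so the same lemma gives $a\tau<\mu(a+r)$.

*Step 1: moves to rank 1.* Facility 1 cannot reach the load $(1+\varepsilon)(1+h)$. Its competitors form a chain of absolute slope at most $k_3$, so Lemma 5(a) gives
$$d^+-ah<N\varepsilon(1+h)\le\mu(1+h).\tag{13}$$
For $d\ge0$ the left side is $|e|$.

Suppose now that $d\ge|e|$, so that $h\ge0$. Let the chain $s_1,s_3,\dots,s_n$ serve $[1+\varepsilon,T]$, and let $1-v$ be the load of its first facility. Lemma 5(a) for facility 2 gives
$$h-e<(1+a)\varepsilon+av.\tag{14}$$
The first inner border of this chain is $y=\beta_2+\omega$ with $\omega=\varepsilon-v-h$. It satisfies
$$a(1-v)+|y-s_1|=Q(y)+|y-s_3|.$$

Assume $v>0$. We claim that $y\ge s_1$. If $\omega>0$, then $h<\varepsilon$, so $|e|<1$ by (13) and $s_1<\beta_2<y$. If $\omega\le0$, then $y<s_1$ would give $a(1-v)\ge a\ell_3+s_3-s_1\ge a$. This proves the claim, and so $|y-s_1|=1+e+\omega$.

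We also have $Q(y)\ge a\ell_3-k\omega^+$ and $|y-s_3|\ge|s_3-\beta_2|-2\tau-\omega$. By (1), $a\ell_3+|s_3-\beta_2|\ge a+r$. Therefore
$$av\le d+e+2\tau-2h+2(\varepsilon-v)+k(\varepsilon-v)^+\qquad\text{if }v>0.\tag{15}$$
Treating $v\le\varepsilon$ and $v>\varepsilon$ separately, (14) and (15) give
$$h-e<\mu+\frac a{a+2}(d+e+2\tau-2h)^+.\tag{16}$$

*Step 2: $|d|<1/2$.* If $d<|e|$, then $h\le0$, and $|d|<\mu$ by (13) and $d>-\mu$. So let $d\ge|e|$. Insert $d=ah+|e|$ and (13) into (16). If the positive part vanishes, we get $h<2\mu/(1-\mu)$. Otherwise we get
$$[(2+3a)(1-\mu)-a^2]\,h<4(1+a)\mu+2a\tau.$$
By (12) the bracket is at least $\frac32(1+a)$. So in all cases
$$h<\frac83\mu+\frac{4a\tau}{3(1+a)}.\tag{17}$$
For $d\ge|e|$ we have $a\tau\le\mu(1+a)$. Hence $h<4\mu$, and $d<(1+4a+4\mu)\mu<1/2$.

*Step 3: $\tau=0$.* Apply Lemma 5(b) to facility 2 with $U=1+\varepsilon$. Here $y=\beta_2+\delta$ with
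$$0<\delta=2\varepsilon+\frac{1-|d|+2f}{1+a}\le2\varepsilon+\frac{r+2f}{1+a}.$$
In particular $y>s_1$, and we obtain
$$Q(y)+(s_3-y)^+<a+a\varepsilon.\tag{18}$$
Suppose $\tau>0$. Then (18) gives $r-\tau-k\delta<a\varepsilon$. Since $k\le k_2=\frac{a(2+a)}{2+2a}\le\min\{a,\frac{1+a}2\}$, it follows that
$$r/2-f<(1+5a)\varepsilon+(2+1/a)\varepsilon r.$$
If $f=0$, dividing by $r>1/2$ contradicts (12).

If $f>0$, then $d\ge|e|$ and $d+e=ah\le2h$. So (16) gives $h+f<2.5\mu$, and then (13) gives $f<1.25\mu$. Thus
$$r-2f=1-ah-3f\ge1-1.5(h+f)-1.5f>1-5.625\mu\ge\tfrac{29}{56}.$$
Since $r\le1$ and $29/112>9/35$, this also contradicts (12).

*Step 4: the bound.* With $\tau=0$, inequality (18) gives $r-(1+k)\delta<a\varepsilon$. Hence
$$(a-k)r-2(1+k)f<D(k)\varepsilon.$$
If $f=0$, then $\varepsilon>(a-k)/(2D(k))\ge E(k)$.

If $f>0$, then $r=1-f-ah$. Since $a(a-k)\le2+a+k$, the left side is at least $a-k-(2+a+k)(f+h)$. From (15) and $d+e\le2h$ we get $av\le S(k)\varepsilon$, so (14) gives $f+h<M(k)\varepsilon$. Together these yield $\varepsilon>E(k)$. ∎

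**Theorem 3.** *For $n\ge4$ and $0<\alpha\le3/5$ we have $\rho_n(\alpha)\ge1+E(k_{n-2})$. In particular, $\rho_n(3/5)>61/60$ for all $n\ge5$.*

*Proof.* Let $k=k_{n-2}$ and $\varepsilon=E(k)$. Here $a\le3/2$ and $\lambda\le1$, so $\varepsilon\le E(\lambda)\le\min\{E(a/2),1/59\}$ by (6). Thus (11) holds, and Lemma 6 excludes $\rho(s)<1+\varepsilon$. For $a=3/2$ and $n\ge5$ we have $k\le k_3=183/182$, and $E(k_3)=45/2689>1/60$. ∎

On an interval of weights, the upper and lower bounds meet in the limit.

**Corollary 1.** *For $0.53\le\alpha\le0.6$, both $\rho_n(\alpha)$ and $\rho(s_{\rm shift})$ converge to $1+E(\lambda)$ as $n\to\infty$.*

*Proof.* Both $k_{n-2}$ and $\kappa_{n-2}$ tend to $\lambda\in[0.8,1]$. By Theorems 2 and 3 it suffices to show $\gamma\le E(\lambda)$. By (6) and (10), this means
$$16/\lambda^2+20/\lambda\le14+32\lambda+16\lambda^2+2\lambda^3.$$
This holds at $\lambda=0.8$, and hence for all larger $\lambda$. ∎

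### 3.4 Four Facilities

For $n=4$ and $\alpha$ near $1/2$, it is better to split the pairs than to shift them. The optimal constant is attained where these two options are equally good.

Let $q=k_3/a=(4+6a+a^2)/(4+8a+3a^2)$. For $0.85\le a\le1.18$ and $0.02839\le\varepsilon\le0.02843$, define $\hat h,\hat e,\hat d$ by
$$\hat e=N\varepsilon(1+\hat h),\qquad(1-a+2aq)\hat h-(3-2q)\hat e=N\varepsilon,\qquad\hat d=\hat e+a\hat h.\tag{19}$$
Put
$$\Psi(a,\varepsilon)=\hat d-1+\frac{2(1+a)\hat e+4(1+a)^2\varepsilon}a.$$
Solving (19) gives
$$\hat h=\frac{(4-2q)\varepsilon}{1-\frac{2-q}{1+q+1/a}-(3-2q)\varepsilon}.$$
As $a$ grows, $q$ decreases and $N$ increases. So $\hat h,\hat e,\hat d$ increase in both variables, and evaluating them at two corners of the rectangle yields
$$0.13<\hat h<0.164,\qquad0.08<\hat e<0.1,\qquad0.19<\hat d<0.3.\tag{20}$$

The function $\Psi$ also increases in both variables. To see this, let $\phi=(2+3a)N/a=4a+9+2/a-4/(2+a)$. Then
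$$\Psi+1=a\hat h+\varepsilon\hat h\phi+\varepsilon(\phi+4a+8+4/a).$$
On our range $\phi$ increases, and the last bracket has derivative $8-6/a^2+4/(2+a)^2>0$.

On $[0.85,0.86]$, the value $E(a/2)$ increases and stays in the allowed range of $\varepsilon$. The function $\Psi(a,E(a/2))$ equals $-0.0011\ldots$ at $a=0.85$ and $0.0023\ldots$ at $a=0.86$. Let $a_0$ be its unique zero in between, and define
$$\varepsilon^*=\frac{a_0}{8+19a_0+8a_0^2},\qquad\rho^*=1+\varepsilon^*\in(1.02839,\,1.02843).$$

The following computation explains the second equation in (19).

**Lemma 7.** *Let $n=4$, $\ell_2=1$ and $s_j\le\beta_j\le s_{j+1}$ for $j=1,2,3$. Assume $2d\ge a\varepsilon$ and $\beta_3-s_3\ge d/7$. Then at $U=1+\varepsilon$ the right chain $s_1,s_3,s_4$ satisfies*
$$Q(U)+s_1-U-aU=(1-a+2aq)h-(3-2q)e-N\varepsilon.$$

*Proof.* We solve (1) assuming that both inner borders lie between their facilities, and then verify this assumption. Let the first load be $1-v$. The borders are $\beta_2+\omega$ and $\beta_3+a\omega/(2+2a)$, where
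$$\omega=\varepsilon-v-h,\qquad av=d+e+(2+k_2)\omega.$$
Since $d=e+ah$, we get $\omega=-(2d-a\varepsilon)/(a+2+k_2)\in[-d,0]$. The second border moves left by at most $2ad/(4+8a+3a^2)\le d/7$. So the assumption holds. Finally, $av=(1-q)(d+e)+aq(\varepsilon-h)$, and the left side of the claim equals $h-e-(1+a)\varepsilon-av$. ∎

**Theorem 4.** *For every $n\ge4$ and every $\alpha\in[0,1]$ there is a $\rho^*$-SPE. For $n=4$ and $\alpha=a_0/(1+a_0)$ there is no $\rho$-SPE with $\rho<\rho^*$.*

*Proof.* Let $\varepsilon=\varepsilon^*$.

**Existence.** By Section 2, Theorem 2 and (6), only the case $n=4$ with $a_0\le a\le1/a_0$ remains. There we have $\Psi(a,\varepsilon)\ge0$. Take $(h,e,d)=(\hat h,\hat e,\hat d)$, $T=4+2h$ and
$$s=(1+h-e,\ 1+h+d,\ 3+h-d,\ 3+h+e).$$
The loads are $1+h,1,1,1+h$. By symmetry, consider a move of $i\in\{1,2\}$ with $U=1+u>\ell_i$.

*Rank 1.* It suffices to show that the second inequality in (3) is tight at $U=(1+\varepsilon)\ell_i$. For $i=1$ this follows from (19), since the right chain has slope $-k_3$ on $[\beta_1,\beta_1+e]$. For $i=2$ it follows from Lemma 7, (19) and $h-e>\varepsilon$.

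*Rank 2 with $x>\beta_1$.* Here $\delta=y-\beta_2>0$ and $Q(y)=a-\min\{k_2\delta,\ e+a\delta/2\}$. So $y<s_3$ by (3). Let $c_1=ah$ and $c_2=0$. Inequality (2) gives
$$aU+p\le a+s_2+c_i+(2+a)(\delta-u).$$
Thus Lemma 2 applies with $\ell=1$, $k'=a$, and with $(k,r,c)$ equal to $(k_2,1-d,c_i)$ or $(a/2,1-d-e,c_i-e)$. For $i=2$ we obtain
$$u\le\max\Big\{\frac{a^2(1-d)}{2(1+a)(2+a)(1+2a)},\ \frac{a(1-d)-2(1+a)e}{4(1+a)^2}\Big\}.$$
The first term is below $0.81/28.8<\varepsilon$, by (20) and $2a+7/a>7.4$. The second is at most $\varepsilon$, because $\Psi\ge0$. For $i=1$ the bound grows by at most $h$, so $U\le1+h+\varepsilon\le(1+\varepsilon)\ell_1$.

*Rank 2 with $x=\beta_1-\eta$ and $\eta\ge0$.* For $i=1$, (3) gives $U\le\ell_1$. For $i=2$, adding the inequalities (2) gives
$$2au\le(2+a)(\eta-u)^+-a\eta-2\min\{\eta,e\}.$$
Hence $\eta>u$ and $(2+3a)u\le2(\eta-e)^+$. In particular $x<s_1$, so (3) gives $U\le x$, that is, $\eta\le h-u$. Therefore $u\le2(h-e)/(4+3a)<0.026$.

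*Ranks 3 and 4.* At rank 3, (3) gives $y<T-1$. At rank 4, we have $x<T-1$, and (3) shows that facility 4 has load above $1-(h-e)/a>0.9$. In both cases the right neighbor of facility 3 has load above $0.9$, and its interval starts before $T-1.9<s_3$.

By (3), facility 3 then also has load above $0.9$. So its interval starts before $z=1.2+2h>s_2$. Now (2) gives $0.9a+s_3<(a+2)z-s_1$. This means $1.6<3d-e+2h+0.3a$, which contradicts (20).

**Optimality.** Let $a=a_0$, so that $\varepsilon=E(a/2)$ and (11) holds. Suppose $\rho(s)<1+\varepsilon$. Let $h',e',d'$ be the parameters of the reflected placement, measured in units of $\ell_3$. The proof of Lemma 6 with $k=k_2$ applies at both ends. In particular $s_2\le\beta_2\le s_3$.

If $e'\le0$, then $\beta_3\ge s_4$, and this persists when $\beta_2$ moves right. Lemma 6 then applies with $k=a/2$ and gives the contradiction $\varepsilon>E(a/2)$. So $e'>0$, and by symmetry $e>0$.

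Put $\bar e=d^+-ah$, which equals $(d+e-ah)/2$, and define $\bar e'$ likewise. In the chain $s_3,s_4$ the two loads always differ by at most $(s_4-s_3)/a$. Hence $Q(\beta_2+\delta)\ge a\ell_3-\bar e'\ell_3-a\delta/2$, and (18) yields
$$a(1-d)<4(1+a)^2\varepsilon+2(1+a)\,\bar e'\,\ell_3/\ell_2.\tag{21}$$

We now check the assumptions of Lemma 7. The following bounds hold at both ends.

- We have $\mu<0.078$ and $N\varepsilon<0.072$.
- By (17) and (13), $h<0.21$, $\bar e<0.088$ and $-0.078<d<0.27$.
- By (1), $(1+a-d)\ell_2=(1+a-d')\ell_3$. So $\ell_2$ and $\ell_3$ differ by a factor below $1.23$.
- By (21), $1-d<0.458+4.36\cdot0.088\cdot1.23<0.93$.

Thus $d,d'>0.07$, and so $\bar e=e$ and $\bar e'=e'$. Since $0.07/1.23>0.27/7$, Lemma 7 applies at both ends. Together with Lemma 5(a) and (13), it gives
$$(1-a+2aq)h-(3-2q)e<N\varepsilon,\qquad e<N\varepsilon(1+h).$$
Comparison with (19) shows $h<\hat h$, $e<\hat e$ and $d<\hat d$. The same holds for the primed parameters. After a reflection we may assume $\ell_3\le\ell_2$. Then (21) gives $\Psi(a_0,\varepsilon^*)>0$, which contradicts the definition of $a_0$. ∎

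### 3.5 Quality of the $\rho$-SPE

The *quality* of a placement is its total client cost divided by the least possible total client cost. A facility with load $\ell$ causes cost at least $(a+1/4)\ell^2$. So the optimum is $(a+1/4)T^2/n$, and it is attained by evenly spaced facilities. For even $n$, the quality of $s_{\rm pair}$ is $(2+2\alpha)/(1+3\alpha)$, independently of $n$ [4]. The quality of $s_{\rm shift}$ tends to 1.

**Theorem 5.** *For $n\ge4$ and $0<\alpha<1$, the quality of $s_{\rm shift}$ is at most $n/(n-2)$.*

*Proof.* Measure costs in units of $a+1/4$. Each single facility contributes $b^2$. The two pairs together contribute
$$\frac{2(2a+1+f^2)}{a+1/4}=8-\frac{8(2a-f^2)}{1+4a}.$$
By (5) and $f\le a/8$, we have $(1+4a)w^2\le a+f\le2a-f^2$. So the pairs contribute at most $8-8w^2=8b-2b^2$. The total is at most $b((n-6)b+8)$. By the AM–GM inequality, $(n-2)b\cdot((n-6)b+8)\le T^2$, which proves the claim. ∎

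## 4 Conclusion

With at least four facilities, a tolerance of about $2.84\%$ always suffices to stabilize Kohlberg's model, and no smaller tolerance does. For each fixed $n\ge5$, the tolerance needed for the worst $\alpha$ lies between $1/60$ and $1/50$. Its exact value remains open, as does the limit of $\rho_n(\alpha)$ for weights in $(0,1)$ outside the range of Corollary 1. We also did not treat three facilities or the odd case of the conjecture on $s_{\rm pair}$.

## References

[1] E. Anshelevich, J. Lin, and N. Prisament. Hotelling-Downs with facility synergy: The mall effect. arXiv:2606.26055, 2026.

[2] U. Bhaskar and S. Pyne. Equilibrium computation in the Hotelling-Downs model of spatial competition. arXiv:2412.12523, 2024.

[3] B. C. Eaton and R. G. Lipsey. The principle of minimum differentiation reconsidered: Some new developments in the theory of spatial competition. *Review of Economic Studies*, 42(1):27–49, 1975.

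[4] M. Feldotto, P. Lenzner, L. Molitor, and A. Skopalik. From Hotelling to load balancing: Approximation and the principle of minimum differentiation. arXiv:1903.04265, 2019.

[5] G. Fournier. General distribution of consumers in pure Hotelling games. arXiv:1602.04851, 2016.

[6] H. Hotelling. Stability in competition. *Economic Journal*, 39(153):41–57, 1929.

[7] E. Kohlberg. Equilibrium store locations when consumers minimize travel time plus waiting time. *Economics Letters*, 11(3):211–216, 1983.

[8] S. Krogmann, P. Lenzner, L. Molitor, and A. Skopalik. Two-stage facility location games with strategic clients and facilities. arXiv:2105.01425, 2021.

[9] S. Krogmann, P. Lenzner, and A. Skopalik. Strategic facility location with clients that minimize total waiting time. arXiv:2211.14016, 2022.

[10] S. Krogmann, P. Lenzner, A. Skopalik, M. Uetz, and M. C. Vos. Equilibria in two-stage facility location with atomic clients. arXiv:2403.03114, 2024.

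[11] H. Peters, M. Schröder, and D. Vermeulen. Hotelling's location model with negative network externalities. *International Journal of Game Theory*, 47:811–837, 2018.
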